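# On the Load Threshold of Bernays-Schönfinkel-Ramsey Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite universe of locations, a heap occupies a definite fraction of the memory, its *load*. This paper asks how large a load can be demanded before satisfiability becomes undecidable. Fix a number $k\ge2$ of record fields and a rational $\alpha\in[0,1]$. We consider $\exists^*\forall^*$ formulae of Separation Logic in which every separating implication has negative polarity, conjoined with one constraint $|h|\ge\alpha\cdot|U|+\beta$, where $\beta$ is an integer written in unary. We show that finite satisfiability is PSPACE-complete for $\alpha<1/k$, NEXPTIME-complete for $\alpha=1/k$, and undecidable for $\alpha>1/k$. Above the threshold, undecidability survives approximation: for some $\varepsilon>0$ depending only on $k$ and $\alpha$, no algorithm separates the formulae with a model of load $\alpha$ from those whose models all have load at most $\alpha-\varepsilon$. This last result uses a theorem of Bowen, Chapman and Vidick on non-local games. All lower bounds hold without the separating implication.

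## 1 Introduction

Separation Logic [16] describes the dynamically allocated memory of a program. In the dialect $\mathsf{SL}^k$, each allocated location stores $k$ pointers. Entailments between existential assertions lead to satisfiability questions for formulae with prefix $\exists^*\forall^*$, which form the Bernays-Schönfinkel-Ramsey fragment $\mathsf{BSR}(\mathsf{SL}^k)$.

Echenim, Iosif and Peltier [8] study this fragment over finite universes as well as infinite ones, in order to model bounded memory. On a finite universe, the separating connectives can compare the size $|h|$ of the heap with the size $|U|$ of the memory. Their elimination procedure produces constraints
$$|h|\ \ge\ \alpha\cdot|U|+\beta$$
with integer coefficients [8, Definition 2]. The slope $\alpha=0$ is harmless. The slope $\alpha=1$ says that the memory is full, and this causes undecidability [8, Theorem 1].

What happens between these two slopes? Suppose that we want to verify that an assertion guarantees that the memory is less than $90\%$ full. This is an unsatisfiability problem with $\alpha=9/10$. The undecidability proof of [8] does not apply, because it needs every pointer to lead to an allocated location. The small model arguments do not apply either, because shrinking a model changes its load.

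We show that the answer changes at $\alpha=1/k$, the limiting load of large $k$-ary trees with unallocated leaves. With two fields, one can decide whether an assertion of our fragment allows the memory to be half full, but not whether it allows the memory to be $51\%$ full.

**Our contributions.** Let $k\ge2$ and a rational $\alpha\in[0,1]$ be fixed. We work in the fragment $\mathsf{BSR}^-(\mathsf{SL}^k)$ in which all separating implications have negative polarity (Definition 1).

1. Finite satisfiability under one top-level constraint $|h|\ge\alpha|U|+\beta$, with $\beta$ in unary, is undecidable if $\alpha>1/k$ (Theorem 1), PSPACE-complete if $\alpha<1/k$ (Theorem 3), and NEXPTIME-complete if $\alpha=1/k$ (Theorem 4).
2. For $\alpha>1/k$, it is undecidable to distinguish load $\alpha$ from load at most $\alpha-\varepsilon$, for an $\varepsilon>0$ that does not depend on the input formula (Theorem 2).
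3. The threshold also governs the largest load that a formula allows asymptotically. Below $1/k$, its possible values are exactly the numbers $j/(kj+1)$, whereas every rational in $[1/k,1]$ occurs (Proposition 2).

Our fragment is slightly smaller than the fragment $\mathsf{BSR}^{\mathit{fin}}(\mathsf{SL}^k)$ of [8]. Some restriction is necessary: Remark 1 shows that finite satisfiability for the latter is undecidable, contrary to Theorem 3 of that preprint.

**Related Work.** The fragment $\mathsf{BSR}(\mathsf{SL}^k)$ was introduced in [15], and the study in [8] was extended to uninterpreted predicates in [10]. The case $k=1$ is PSPACE-complete [9]. We know of no earlier treatment of fractional slopes. In first-order logic, percentage quantifiers make the two-variable and guarded fragments undecidable [2]. There, the frequency of arbitrary formulae can be constrained, whereas we have one inequality about one predicate.

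Exact questions about the neighbourhood statistics of sparse graphs are undecidable [7], and so are questions about Turán densities of dense hypergraphs [12]. Inapproximability for sparse structures comes from the refutation of the Aldous–Lyons conjecture [4,5]; see also [13]. Our gap theorem takes the main theorem of [5] as a black box. Its proof is a variant of the reduction from games to permutations in [4], where the gap depends on the instance. We obtain a fixed gap by combining expanders with an average over the whole group of answers, an idea familiar from quantum linearity testing [14]. The trichotomy in item 1 does not depend on these results.

The comparison of heaps in §4.1 is a one-sided version of the small model argument of [6]. The cores of §4.2 resemble the cruxes of [17], and the shortening of paths in §5.3 is a cut-and-paste argument in the style of [1].

## 2 Preliminaries

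We write $|S|$ for the cardinality of a set and $\mathsf{size}(\varphi)$ for the length of a formula. When it is a range of indices, $[i,j]$ denotes the integers from $i$ to $j$. The number of record fields is never part of the input.

### 2.1 Separation Logic

The quantifier-free formulae of $\mathsf{SL}^k$ are given by
$$\phi ::= \bot\mid\top\mid\mathsf{emp}\mid x\approx y\mid x\mapsto(y_1,\dots,y_k)\mid\neg\phi\mid\phi\wedge\phi\mid\phi*\phi\mid\phi\mathbin{-\!\!*}\phi .$$

A *structure* $\mathcal I=(U,s,h)$ consists of a nonempty set $U$ of locations, a store $s$ mapping the variables under consideration to locations, and a heap $h:U\rightharpoonup U^k$. **All structures in this paper are finite.**

A *cell* is a tuple $(\ell_0,\dots,\ell_k)$ such that $h(\ell_0)=(\ell_1,\dots,\ell_k)$. Its *address* is $\ell_0$, and we identify a heap with its set of cells. For $i\in[1,k]$, the pair $(\ell_0,i)$ is a *slot* with *target* $h_i(\ell_0)=\ell_i$. A location is *allocated* if it belongs to $\mathrm{dom}(h)$, and *free* otherwise. Two heaps are *disjoint* if their domains are, and their union is then written $h_1\uplus h_2$.

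The atom $\mathsf{emp}$ holds if $h$ is empty, and $x\mapsto\mathbf y$ holds if $h$ consists of the single cell $(s(x),s(\mathbf y))$. The formula $\phi_1*\phi_2$ holds if $h=h_1\uplus h_2$ with $h_i\models\phi_i$ for $i=1,2$. The formula $\phi_1\mathbin{-\!\!*}\phi_2$ holds if $h\uplus g\models\phi_2$ for every heap $g$ over $U$ that is disjoint from $h$ and satisfies $\phi_1$. We abbreviate $\neg(\phi_1\mathbin{-\!\!*}\neg\phi_2)$ by $\phi_1\multimap\phi_2$.

We use the following test formulae from [8].

| Formula | Definition | Meaning |
|---|---|---|
| $x\hookrightarrow\mathbf y$ | $x\mapsto\mathbf y*\top$ | $(s(x),s(\mathbf y))$ is a cell |
| $\mathsf{alloc}(x)$ | $x\mapsto(x,\dots,x)\mathbin{-\!\!*}\bot$ | $s(x)$ is allocated |
| $\lvert h\rvert\ge n$ | $\neg\mathsf{emp}*\dots*\neg\mathsf{emp}$, $n$ times | there are at least $n$ cells |
| $\lvert h\rvert\ge\lvert U\rvert-n$ | $(\lvert h\rvert\ge n+1)\mathbin{-\!\!*}\bot$ | at most $n$ locations are free |

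## 3 Load Constraints for $\mathsf{SL}^k$

The *load* of a structure is $|h|/|U|$, and a structure of load $1$ is *full*. We need a base fragment that cannot itself force the memory to be full.

**Definition 1.** An occurrence of a subformula is *negative* if the total number of negations and antecedents of $\mathbin{-\!\!*}$ enclosing it is odd, and *positive* otherwise. A quantifier-free formula is *wand-negative* [*wand-positive*] if all its occurrences of $\mathbin{-\!\!*}$ are negative [positive]. The fragment $\mathsf{BSR}^-(\mathsf{SL}^k)$ consists of the formulae $\forall y_1\dots\forall y_m\,.\,\phi$ with $\phi$ wand-negative. Free variables play the role of the existential prefix.

*Remark 1.* In [8], everything inside an antecedent has neutral polarity, and $\mathsf{BSR}^{\mathit{fin}}(\mathsf{SL}^k)$ places no restriction on such occurrences. However, on finite structures,
$$\mathsf{alloc}(x)\ \equiv\ \top*\Big(\neg\mathsf{emp}\wedge\big((\neg\mathsf{alloc}(x)\wedge|h|\ge|U|-1)\multimap\top\big)\Big).$$
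Indeed, the antecedent holds exactly for the heaps with domain $U\setminus\{s(x)\}$. The right operand of $*$ therefore holds exactly for the heaps with domain $\{s(x)\}$.

Under the convention of [8], no wand on the right-hand side is positive. Hence $\mathsf{BSR}^{\mathit{fin}}(\mathsf{SL}^k)$ expresses $\forall x\,.\,\mathsf{alloc}(x)$, and its finite satisfiability problem is undecidable for $k\ge2$, by the proof of [8, Theorem 1]. The case $\alpha=0$ of our Theorem 3 shows that the PSPACE bound claimed in [8, Theorem 3] does hold for $\mathsf{BSR}^-(\mathsf{SL}^k)$. ∎

**Definition 2.** For $k\ge2$ and a rational $\alpha\in[0,1]$, the problem $\mathsf{Load}(k,\alpha)$ asks, given $\varphi\in\mathsf{BSR}^-(\mathsf{SL}^k)$ and an integer $\beta$ in unary, whether $\varphi$ has a model with $|h|\ge\alpha|U|+\beta$.

Our lower bounds use only $\beta=0$, together with formulae that forbid finitely many configurations of cells.

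**Definition 3.** A *denial* is a formula $\forall\mathbf y\,.\,A_1\wedge\dots\wedge A_j\to E$, where $j\ge0$, the $A_i$ are test formulae $z\hookrightarrow\mathbf z$ that together contain all variables of $\mathbf y$, and $E$ is a boolean combination of equalities. A *denial formula* is a finite conjunction of denials.

The prenex form of a denial formula contains no wand, so it belongs to $\mathsf{BSR}^-(\mathsf{SL}^k)$. Up to equivalence, denial formulae are effectively closed under conjunction and disjunction. They may also replace $E$ in a denial. Both facts follow by renaming bound variables and distributing.

## 4 From Models to Smaller Models

This section shows that every large model of a $\mathsf{BSR}^-(\mathsf{SL}^k)$ formula has a small core, outside of which locations can be removed at will.

### 4.1 Comparing Heaps

Fix two universes $U,U'$, a set $D\subseteq U\cap U'$, and a store with values in $D$. A cell is *visible* if all its entries lie in $D$. For a heap $h$, let $a(h)$ and $f(h)$ be the numbers of allocated and of free locations of its universe that lie outside $D$.

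**Definition 4.** For heaps $h$ over $U$ and $h'$ over $U'$, we write $h\sqsubseteq_n h'$ if:

- (S1) $h$ and $h'$ have the same visible cells;
- (S2) $\mathrm{dom}(h')\cap D\subseteq\mathrm{dom}(h)$;
- (S3) either $|h'|=|h|$, or $|h'|<|h|$ and $a(h')\ge n$;
- (S4) $f(h')\ge\min(f(h),n)$.

The relation becomes weaker when $n$ decreases. Conditions (S2) and (S3) imply
$$a(h')\ge\min(a(h),n).\tag{1}$$
Let $w(\phi)$ be the number of occurrences of atoms in $\phi$.

**Lemma 1.** *Suppose that $|U'\setminus D|\ge2w(\phi)$ and $h\sqsubseteq_{w(\phi)}h'$. If $\phi$ is wand-negative, then $h\models\phi$ implies $h'\models\phi$. If $\phi$ is wand-positive, then $h'\models\phi$ implies $h\models\phi$.*

*Proof.* We use induction on $\phi$. If $|h|=|h'|$, then the heaps agree on atoms by (S1). Otherwise both contain a cell that is not visible, so both falsify $\mathsf{emp}$ and $x\mapsto\mathbf y$. Negation and conjunction are immediate.

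For a separating connective with operands $\phi_1,\phi_2$, put $n_i=w(\phi_i)$ and $n=n_1+n_2$. For $r\ge0$, let
$$t_1(r)=\max(n_1,n_2-r),\qquad t_2(r)=\max(n_2,n_1-r).$$
Inspection of the four possible sums gives
$$p\ge n\ \text{ and }\ p+r\ge2n\quad\Longrightarrow\quad p\ge t_1(r)+t_2(r).\tag{2}$$
Note that $a(h')+f(h')=|U'\setminus D|\ge2n$.

*Case $\phi=\phi_1*\phi_2$.* Let $t_i=t_i(f(h'))$. Say that two splits $h=h_1\uplus h_2$ and $h'=h_1'\uplus h_2'$ *match* if each pair $(h_i,h_i')$ satisfies (S1)–(S3) with $t_i$ in place of $n$.

Matching splits satisfy $h_i\sqsubseteq_{n_i}h_i'$. Only (S4) needs checking, say for $i=1$. We have $f(h_1')=f(h')+a(h_2')$. If $a(h_2')\ge t_2$, this is at least $n_1$. Otherwise $a(h_2')\ge a(h_2)$ by (1), and so
$$f(h_1')\ge\min(f(h),n)+a(h_2)\ge\min(f(h_1),n_1).$$

It remains to match each split of either heap by a split of the other. Put each address in $\mathrm{dom}(h')\cap D$ on the same side in both splits, which ensures (S1) and (S2). Let $b$ and $a=a(h')$ be the numbers of remaining cells of $h$ and $h'$. We need decompositions $b=b_1+b_2$ and $a=a_1+a_2$, one of which is given, such that
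$$\min(b_i,t_i)\le a_i\le b_i\qquad(i=1,2).$$
If $a=b$, take $a_i=b_i$. Otherwise $t_1+t_2\le a<b$ by (S3) and (2). If the $b_i$ are given, then $a$ lies between the sum of the lower bounds and the sum of the upper bounds, so suitable $a_i$ exist. If the $a_i$ are given, then $a_i\ge t_i$ for some $i$, and we put the $b-a$ extra cells on that side.

*Case $\phi=\phi_1\mathbin{-\!\!*}\phi_2$.* Here $\phi$ and $\phi_2$ are wand-positive and $\phi_1$ is wand-negative. Suppose that $h'\models\phi$, and let $g\models\phi_1$ be disjoint from $h$. Let $t_i=t_i(a(h'))$. Build a heap $g'$ over $U'$ from:

- the visible cells of $g$;
- a cell pointing outside $D$ at every other address of $\mathrm{dom}(g)\cap D$;
- $\min(a(g),t_1)$ cells at locations outside $D$ that are free in $h'$.

By (S4) and (2), either $f(h')\ge f(h)$ or $f(h')\ge t_1+t_2$. In both cases there is room for the last group of cells, and
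$$f(h'\uplus g')\ge\min(f(h\uplus g),t_2).\tag{3}$$
The heaps $g'$ and $h'$ are disjoint by (S2).

We have $g\sqsubseteq_{n_1}g'$. Conditions (S1)–(S3) hold by construction. For (S4), write $f(g')=a(h')+f(h'\uplus g')$. This is at least $n_1$ if $f(h'\uplus g')\ge t_2$. Otherwise, by (1) and (3), it is at least $\min(a(h),n)+f(h\uplus g)\ge\min(f(g),n_1)$.

We also have $h\uplus g\sqsubseteq_{n_2}h'\uplus g'$. Conditions (S1) and (S2) are clear, and (S4) follows from (3). For (S3), if the sizes differ, then either $a(h')\ge n$ or $a(g')=t_1\ge n_2-a(h')$.

By induction, $g'\models\phi_1$. Hence $h'\uplus g'\models\phi_2$, and by induction again $h\uplus g\models\phi_2$. □

### 4.2 Cores

For $\varphi=\forall y_1\dots\forall y_m\,.\,\phi$ in $\mathsf{BSR}^-(\mathsf{SL}^k)$, let $v$ be the number of variables of $\phi$, and put $c_\varphi=(k+3)(w(\phi)+v)$.

**Definition 5.** Let $\mathcal I=(U,s,h)$ and $\mathcal I'=(U',s,h')$, and let $C\subseteq U\cap U'$ contain the values of $s$. We say that $\mathcal I'$ *$m$-embeds in $\mathcal I$ over $C$* if $|h'|\le|h|$ and, for each $Y\subseteq U'$ with $|Y|\le m$, there is an injection $e:C\cup Y\to U$ such that:

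- $e$ fixes $C$ pointwise and maps allocated locations to allocated locations;
- a tuple over $C\cup Y$ is a cell of $h'$ iff its image is a cell of $h$.

For $C\subseteq V\subseteq U$, the *restriction* of $\mathcal I$ to $V$ has universe $V$, and its heap $h_V$ consists of the cells with all entries in $V$. It $m$-embeds in $\mathcal I$ over $C$ by inclusion.

**Lemma 2.** *Every model $\mathcal I$ of $\varphi$ with at least $c_\varphi$ locations has a set $C$ of $c_\varphi$ locations, called a core, such that every structure that $m$-embeds in $\mathcal I$ over $C$ is a model of $\varphi$.*

*Proof.* Let $w=w(\phi)$. Select $\min(|h|,w+v)$ cells and $\min(|U|-|h|,w+v)$ free locations. Let $C$ contain the entries of the selected cells, the selected free locations, and the values of the free variables. Pad it to size $c_\varphi$.

Suppose that $\mathcal I'$ $m$-embeds in $\mathcal I$ over $C$, and fix values in $U'$ for $y_1,\dots,y_m$. Rename locations so that the corresponding injection is an inclusion. Let $D$ be the set of values of the variables of $\phi$. Then $|D|\le v$ and $|U'\setminus D|\ge2w$, and (S1) and (S2) hold.

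The selected cells are cells of $h'$. Thus either $|h'|=|h|$ or $a(h')\ge w$, which gives (S3). The selected free locations are free in $h'$. Thus either $f(h')\ge f(h)$ or $f(h')\ge w$, which gives (S4). By Lemma 1, $\phi$ holds in $\mathcal I'$ for the chosen values. □

### 4.3 Model Checking

**Proposition 1.** *Whether a structure satisfies $\varphi\in\mathsf{BSR}^-(\mathsf{SL}^k)$ can be decided in space polynomial in $|U|+\mathsf{size}(\varphi)$. It can also be decided in time $(2|U|)^{\mathrm{poly}(\mathsf{size}(\varphi))}$.*

*Proof.* Recursive evaluation, with an enumeration of heaps at each separating connective, gives the first bound.

For the second, enumerate the values of the quantified variables, and let $D$ be the set of values of all variables. If $|U\setminus D|<2w(\phi)$, use the first algorithm. Otherwise, apply Lemma 1 in both directions. It shows that the truth of each subformula on a heap $g$ depends only on the visible cells of $g$, the set $\mathrm{dom}(g)\cap D$, and the number $a(g)$.

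There are $2^{\mathrm{poly}(\mathsf{size}(\varphi))}\cdot|U|$ such descriptions. Two of them describe disjoint heaps iff their domains in $D$ are disjoint and their numbers add up to at most $|U\setminus D|$. The union is then described by their componentwise sum, and every heap with that description splits accordingly. We can therefore tabulate all subformulae bottom-up. □

## 5 Bernays-Schönfinkel-Ramsey $\mathsf{SL}^k$ with Load Constraints

We first treat the slopes above $1/k$, exactly and then approximately. We then show that the remaining slopes give decidable problems and determine their complexity.

### 5.1 Undecidability above $1/k$

The following lemma simulates a cell with $K$ fields by a ring of cells with $k$ fields. Each ring reserves free locations so as to have load exactly $\alpha$. These locations are spread evenly around the ring, so that every broken piece of a ring has load strictly less than $\alpha$.

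**Lemma 3.** *Let $k\ge2$ and $K\ge1$, and let $\alpha\in(1/k,1]$ be rational. There are a constant $\kappa>0$ and a computable map $\varphi\mapsto\varphi^\circ$, from denial formulae of $\mathsf{SL}^K$ to denial formulae of $\mathsf{SL}^k$, such that:*

1. *every model of $\varphi^\circ$ has load at most $\alpha$;*
2. *$\varphi^\circ$ has a model of load $\alpha$ iff $\varphi$ has a full model;*
3. *if all models of $\varphi$ have load at most $1-\eta$, where $\eta\ge0$, then all models of $\varphi^\circ$ have load at most $\alpha-\kappa\eta$.*

*Proof.* Let $\theta=1/\alpha-1$, so that $0\le\theta<k-1$. Choose an integer $q\ge1$ with $q\theta$ integral, and put
$$L=(K+1)q,\qquad p_j=\lfloor\theta(j+1)\rfloor-\lfloor\theta j\rfloor.$$
The sequence $(p_j)$ has period $q$ and values in $[0,k-1]$, and $p_j\le k-2$ when $q$ divides $j$. Any $t$ consecutive terms sum to at least $\lfloor\theta t\rfloor$, and any $L$ consecutive terms sum to $\theta L$.

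A slot $(\ell,i)$ is *private* if $i\ge2$ and its target is free, is the target of no other slot, and is not the value of a free variable of $\varphi$. Given variables for the entries of the cell at $\ell$, a denial formula expresses this property.

A *run* of length $t$ is a sequence $\ell_0,\dots,\ell_{t-1}$ of allocated locations with $h_1(\ell_j)=\ell_{j+1}$ for $j<t-1$. A *ring* is a run of $L$ distinct locations such that $h_1(\ell_{L-1})=\ell_0$, and $h_k(\ell_j)=\ell_j$ holds exactly for $j=0$. Its *head* is $\ell_0$, and its *contents* are $(h_k(\ell_q),h_k(\ell_{2q}),\dots,h_k(\ell_{Kq}))$.

The formula $\varphi^\circ$ states the following.

- (R1) The function $h_1$ is injective.
- (R2) Every run of length $t<L$ has at least $\lfloor\theta t\rfloor$ private slots.
- (R3) Every run of length $L$ is a cyclic shift of a ring.
- (R4) In every ring, the slots $(\ell_j,i)$ with $2\le i\le p_j+1$ are private. We call them *padding slots*.
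- (R5) If a location on a ring is the value of a free variable, or occurs in the contents of a ring, then it is a head.
- (R6) The denials of $\varphi$ hold when $y\hookrightarrow\mathbf y$ is read as "$y$ is the head of a ring with contents $\mathbf y$".

Each of these is a denial formula, by the closure properties following Definition 3. The slots that mark the head and hold the contents are not padding slots, since $p_j\le k-2$ at their positions.

*From $\varphi$ to $\varphi^\circ$.* Take a full model of $\varphi$. Replace the cell at each location $\ell$ by a ring with head $\ell$, the same contents, and $L-1$ new locations. Give every padding slot a new free target. Let every remaining slot point to the next location of its ring. Conditions (R1)–(R6) hold, with (R2) following from the bound on consecutive sums. The load is $L/(L+\theta L)=\alpha$.

*From $\varphi^\circ$ to $\varphi$.* Let $(U,s,h)$ be any model of $\varphi^\circ$. By (R1), the graph of $h_1$ consists of disjoint cycles and of paths ending in a free location. By (R3), the cycles are rings, and each path has fewer than $L$ cells.

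Assign to each ring its own locations and the targets of its padding slots, $L/\alpha$ locations in all. Assign to each maximal path with $t\ge1$ cells its $t+1$ locations and the targets of $\lfloor\theta t\rfloor$ of its private slots. All these sets are pairwise disjoint. Since $\theta t$ is a multiple of $1/q$, the number $o$ of locations assigned to such a path satisfies
$$t/\alpha+1/q\ \le\ o\ \le\ kL.$$
Hence $t\le\alpha(1-\gamma)o$, where $\gamma=1/(qkL)$.

Let $R$ be the number of rings, and let $W$ be the set of locations not assigned to a ring. Then $|U|=RL/\alpha+|W|$, and
$$|h|\ \le\ RL+\alpha(1-\gamma)|W|\ =\ \alpha|U|-\alpha\gamma|W|.\tag{4}$$
This proves point 1.

Now form a structure with $K$ fields whose universe consists of $W$ and the heads, and whose heap maps each head to the contents of its ring. By (R5) and the privacy of the padding slots, all contents and all values of free variables lie in this universe. By (R6), the structure is a model of $\varphi$. It has $R$ allocated and $|W|$ free locations.

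If $|h|=\alpha|U|$, then $W$ is empty by (4), which completes point 2. Under the hypothesis of point 3,
$$|W|\ge\eta(R+|W|)\ge\eta\alpha|U|/L.$$
Thus (4) gives point 3 with $\kappa=\alpha^2\gamma/L$. □

**Theorem 1.** *For $k\ge2$ and rational $\alpha\in(1/k,1]$, the problem $\mathsf{Load}(k,\alpha)$ is undecidable, even for denial formulae and $\beta=0$.*

*Proof.* As in [8], we start from sentences $\forall x\,.\,\psi$, where $\psi$ is a boolean combination of equations between terms over two unary function symbols $f,g$. Their finite satisfiability is undecidable [3, Theorem 4.1.8].

Associate a variable $y_t$ with each term $t$, and form the denial
$$\forall\mathbf y\,.\ \bigwedge_{t\text{ a subterm in }\psi}y_t\hookrightarrow(y_{f(t)},y_{g(t)})\ \to\ \psi',$$
where $\psi'$ replaces each equation $t\approx t'$ by $y_t\approx y_{t'}$. Its full models are exactly the finite models of $\forall x\,.\,\psi$, with $f=h_1$ and $g=h_2$. Apply points 1 and 2 of Lemma 3 with $K=2$. □

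### 5.2 Undecidability with a Gap

Theorem 1 leaves open the possibility of computing the supremum of the loads to any desired precision. To rule this out, we need an undecidable problem that tolerates a fixed proportion of missing cells.

A *game* consists of:

- a finite set $Q$ of questions and, for each $u\in Q$, a group $A_u=(\mathbb Z/2)^{\lambda(u)}$, whose characters are the answers to $u$;
- a rational probability distribution $\mu$ on $Q\times Q$, whose support is the set of *edges*;
- for each edge $e=(u,v)$, a set $\mathsf{Win}_e$ of pairs of answers to $u$ and $v$.

We assume that every question lies on an edge.

A *signed representation* of $A_u$ on a finite set $X$ is a homomorphism $\rho$ from $A_u$ to the group of signed permutation matrices indexed by $X$. Ignoring the signs gives an action on $X$. The matrices $P^\rho_\chi=\mathbb E_a\,\chi(a)\rho(a)$ are the orthogonal projections onto its joint eigenspaces. For an edge $e=(u,v)$ and signed representations $\rho,\rho'$ of $A_u,A_v$ on a nonempty set $X$, put
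$$\mathsf{loss}_e(\rho,\rho')=\frac1{|X|}\sum_{(\chi,\chi')\notin\mathsf{Win}_e}\mathrm{Tr}\big(P^\rho_\chi P^{\rho'}_{\chi'}\big)=\frac1{|X|}\sum_{(\chi,\chi')\notin\mathsf{Win}_e}\big\|P^\rho_\chi P^{\rho'}_{\chi'}\big\|^2,$$
where $\|\cdot\|$ is the Frobenius norm.

The pair $(\rho,\rho')$ is *perfect* for $e$ if the representations commute and all the products in this sum vanish. Here we also allow $X$ to be empty. Perfect pairs are closed under direct sums and under restriction to unions of orbits of $A_u\times A_v$.

We use the following two known results.

**Fact A** ([5, Theorems 1.1 and 2.31]). *From a Turing machine $M$ one can compute a game with the following properties. If $M$ halts, there are signed representations $(\rho_u)_{u\in Q}$ on a common nonempty finite set such that $(\rho_u,\rho_v)$ is perfect for every edge $(u,v)$. If $M$ does not halt, every family of signed representations on a common nonempty finite set satisfies $\mathbb E_{e=(u,v)\sim\mu}\,\mathsf{loss}_e(\rho_u,\rho_v)\ge1/2$.*

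In the terminology of [5], the first family is a perfect permutation strategy that commutes along edges. The second assertion is a special case of their bound on the synchronous quantum value.

**Fact B** (Margulis, Gabber and Galil; see [11, §8]). *For every $r\ge1$, one can compute permutations $\pi_1,\dots,\pi_8$ of $T=(\mathbb Z/r)^2$ such that, for all $S\subseteq T$, at least $\frac13\min(|S|,|T\setminus S|)$ pairs $(t,i)$ satisfy $t\in S$ and $\pi_i(t)\notin S$.*

This form follows from their eigenvalue bound $5\sqrt2$ and the Cheeger inequality, since $(8-5\sqrt2)/2>1/3$.

Fix the game of a machine $M$, and let $n$ be the maximum of $|A_u|\cdot|A_v|$ over its edges.

**Definition 6.** An *entry statement* is a tuple $(u,a,x,\xi,y)$, where $u\in Q$, $a\in A_u$, $\xi=\pm1$, and $x,y$ are points of some set. It is *true* in a signed representation $\rho$ of $A_u$ if $\rho(a)$ sends the basis vector at $x$ to $\xi$ times the basis vector at $y$. A finite set $F$ of statements is *consistent* if every edge $(u,v)$ has a perfect pair $(\sigma,\sigma')$ such that the statements of $F$ about $u$ are true in $\sigma$, and those about $v$ are true in $\sigma'$.

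Different edges may use unrelated perfect pairs, on sets with additional points.

**Lemma 4.** *Consistency is decidable. A set $F$ is consistent iff all its subsets that mention at most $n+1$ points are consistent.*

*Proof.* Orbits of a perfect pair have at most $n$ points, and orbits containing no point of $F$ may be discarded. This bounds the search for a perfect pair.

Suppose that the small subsets are consistent, and fix an edge $(u,v)$. View the statements about $u$ or $v$ as edges joining their two points. A connected set of such statements on $n+1$ points would have to lie in one orbit, which is impossible. Every connected component therefore has at most $n$ points, and hence has a perfect pair. Take the direct sum of these pairs, after renaming their additional points apart. The converse is immediate. □

Let $\nu$ be the average of the two marginals of $\mu$.

**Lemma 5.** *Suppose that $M$ does not halt. Let $F$ be a consistent set of statements with points in a nonempty finite set $X$. Choose $u\sim\nu$, and then choose $a\in A_u$ and $x\in X$ uniformly and independently. The probability $\delta$ that no statement of $F$ begins with $(u,a,x)$ is at least $1/48$.*

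*Proof.* Taking disjoint copies of $(X,F)$ preserves consistency and $\delta$, so we may take $|X|$ arbitrarily large. Let $\delta_u$ be the probability conditioned on $u$.

*Constructing representations on $X$.* Fix $u$. Take a signed representation $\sigma$ of $A_u$ in which the statements about $u$ are true, and extend it trivially so that its underlying set contains $X$. For $x$ in an orbit $O$, the image of $x$ under a random $a$ is uniform in $O$. If this image lies outside $X$, no statement begins with $(u,a,x)$. Hence
$$\delta_u|X|\ \ge\ \sum_O\frac{|O\cap X|\,|O\setminus X|}{|O|}\ \ge\ \frac12\sum_O\min(|O\cap X|,|O\setminus X|).$$

Let $Y$ be the union of the orbits with at least half of their points in $X$. Then $|X\setminus Y|+|Y\setminus X|\le2\delta_u|X|$. Remove orbits from $Y$ until $|Y|\le|X|$. This removes at most $|Y\setminus X|+n$ points, so afterwards $|X\setminus Y|\le2\delta_u|X|+n$.

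Restrict $\sigma$ to $Y$, rename the points of $Y\setminus X$ injectively into $X\setminus Y$, and extend trivially to $X$. In the resulting representation $\rho_u$, every statement $(u,a,x,\xi,y)\in F$ with $x\in Y$ is true, because both $x$ and $y$ lie in $X\cap Y$.

Call $(u,a,x)$ *good* if it begins a statement of $F$ that is true in $\rho_u$. For fixed $u$, the proportion of triples that are not good is at most $b_u=3\delta_u+n/|X|$.

*Bounding the loss.* Let $e=(u,v)$ be an edge, and let $(\sigma,\sigma')$ be a perfect pair witnessing consistency. Let $G(a,a')$ be the $X\times X$ submatrix of $\sigma(a)\sigma'(a')$, filled with zeros at any missing indices. The Fourier coefficients of $G$ vanish outside $\mathsf{Win}_e$. Those of $(a,a')\mapsto\rho_u(a)\rho_v(a')$ are the products $P^{\rho_u}_\chi P^{\rho_v}_{\chi'}$. By Parseval's identity,
$$|X|\cdot\mathsf{loss}_e(\rho_u,\rho_v)\ \le\ \mathbb E_{a,a'}\,\|\rho_u(a)\rho_v(a')-G(a,a')\|^2.$$

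Each column of the difference has squared norm at most $4$. Column $x$ vanishes if $(v,a',x)$ and $(u,a,y)$ are good, where $y$ is the image of $x$ under $\rho_v(a')$. For uniform $x$, the point $y$ is uniform and independent of $a$. Therefore $\mathsf{loss}_e(\rho_u,\rho_v)\le4(b_u+b_v)$.

Averaging over $\mu$ and applying Fact A gives $1/2\le24\delta+8n/|X|$. Letting $|X|$ grow proves the claim. □

**Lemma 6.** *From $M$ one can compute a denial formula $\varphi_M$ of $\mathsf{SL}^{13}$ that has a full model if $M$ halts, and whose models all have load at most $1-1/1225$ otherwise.*

*Proof.* Choose $T=(\mathbb Z/r)^2$ and a map $t\mapsto(u_t,a_t)$ that sends the uniform distribution on $T$ to the distribution of $(u,a)$ in Lemma 5. This is possible because the latter is rational. Let $\pi_1,\dots,\pi_8$ be as in Fact B.

The formula $\varphi_M$ has free variables $c_+$, $c_-$ and $c_t$ for $t\in T$, and states the following.

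- (G1) The free variables have distinct values. The fields of every cell have the form $(c_t,c_\xi,x,y,z_0,\dots,z_8)$. We call $t$, $x$ and $y$ the *type*, *source* and *image* of the cell.
- (G2) No two distinct cells have the same type and the same source.
- (G3) For each $i\in[0,8]$, distinct cells have distinct values of $z_i$.
- (G4) If $z_0$ is allocated, its cell has source $y$. If $z_i$ is allocated and $i\ge1$, its cell has type $\pi_i(t)$ and source $x$.
- (G5) The statements $(u_t,a_t,x,\xi,y)$ associated with the cells form a consistent set.

Conditions (G1)–(G4) are denial formulae. By Lemma 4, condition (G5) amounts to forbidding a computable finite list of configurations.

Suppose that $M$ halts. Take the representations of Fact A on a set $X$, using copies to ensure that $|X|\ge3$. Let $U=T\times X$, identify $X$ with some subset of $U$, and give the free variables distinct values. At the address $(t,x)$, store
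$$\big(c_t,\ c_\xi,\ x,\ y,\ (t,y),\ (\pi_1(t),x),\ \dots,\ (\pi_8(t),x)\big),$$
where $\xi$ and $y$ make $(u_t,a_t,x,\xi,y)$ true in $\rho_{u_t}$. This is a full model.

Suppose that $M$ does not halt, and take a model with $f$ free locations. Let $T_x$ be the set of types of the cells with source $x$. If $t\in T_x$ and $\pi_i(t)\notin T_x$, then the field $z_i$ of the corresponding cell is free, by (G4). By (G3), there are at most $8f$ such triples $(x,t,i)$. Fact B gives
$$\sum_x\min(|T_x|,|T\setminus T_x|)\le24f.$$

Let $X=\{x:|T_x|>|T|/2\}$. Let $o$ count the cells with source outside $X$, and let $g$ count the pairs $(t,x)\in T\times X$ with $t\notin T_x$. By (G2), the sum above equals $o+g$.

At most $f+o$ cells have their image outside $X$. Indeed, their fields $z_0$ are distinct, and each is either free or the address of a cell with source outside $X$.

Let $F$ consist of the statements of the cells whose source and image both lie in $X$. These cells account for all but at most $g+f+o\le25f$ pairs in $T\times X$. By Lemma 5, $|T||X|\le48\cdot25f$, and this is trivially true if $X$ is empty. Hence $|h|\le|T||X|+o\le1224f$, which is the required bound. □

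**Theorem 2.** *For $k\ge2$ and rational $\alpha\in(1/k,1]$, there is an $\varepsilon>0$ such that no algorithm separates the denial formulae of $\mathsf{SL}^k$ that have a model of load $\alpha$ from those whose models all have load at most $\alpha-\varepsilon$.*

*Proof.* Apply Lemma 3 with $K=13$ to $\varphi_M$, and put $\varepsilon=\kappa/1225$. A separating algorithm would decide whether $M$ halts. □

### 5.3 Two Decidable Cases

The *components* of a structure are the classes of the least equivalence relation on locations that relates any two entries of a cell. A set of cells is *connected* if it can be listed so that each cell after the first shares a location with an earlier one. A connected set of $j$ cells has at most $kj+1$ locations. This bound is the source of the threshold.

**Theorem 3.** *For $k\ge2$ and rational $\alpha\in[0,1/k)$, the problem $\mathsf{Load}(k,\alpha)$ is PSPACE-complete.*

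*Proof.* For hardness, we encode quantified boolean formulae, following [6]. Let $\psi$ be a closed formula that quantifies each of $p_1,\dots,p_n$ once, and let $\gamma_i$ be the atom $x_i\mapsto(x_i,\dots,x_i)$. Obtain $\psi'$ by replacing $p_i$ by $\gamma_i*\top$ and $\exists p_i\,.\,\chi$ by $(\mathsf{emp}\vee\gamma_i)*\chi'$, keeping the boolean connectives. The presence of the cell at $x_i$ encodes the truth of $p_i$. Thus $(\gamma_1*\dots*\gamma_n)\wedge\psi'$ has a full model if $\psi$ is true, and no model otherwise.

For membership, by Proposition 1 and Savitch's theorem, it suffices to show that every positive instance has a witness of polynomial size. Take a witness with at least $c=c_\varphi$ locations, and let $C$ be a core. Put $d(V)=|h_V|-\alpha|V|$. By Lemma 2, we need a small set $V\supseteq C$ with $d(V)\ge\beta$. Let
$$L=\left\lceil\frac{|\beta|+c+1}{1-k\alpha}\right\rceil.$$

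If some component has at least $L$ cells, let $V$ consist of $C$ and the entries of a connected set of $L$ cells. Then $|V|\le c+kL+1$ and $d(V)\ge(1-k\alpha)L-c-1\ge\beta$.

Otherwise, every component has at most $kL$ locations. The function $d$ is additive on unions of components. Start with the union $V$ of the components meeting $C$, for which $|V|\le ckL$ and $d(V)\ge-ckL$. Add components with positive $d$ until $d(V)\ge\beta$. This eventually happens, since $d(U)\ge\beta$. Each addition gains at least $1/q$, where $q$ is the denominator of $\alpha$. Hence at most $q(|\beta|+ckL)$ components are added. □

At $\alpha=1/k$, attaching a tree to a heap no longer improves $d$. A witness may now need cycles, and the formula may force them to be long. We show that a smallest witness has few branching points, and we bound the lengths of the paths between them.

**Lemma 7.** *If $\varphi\in\mathsf{BSR}^-(\mathsf{SL}^k)$ has $m$ universal variables and a model with $|h|\ge|U|/k+\beta$, then it has such a model with at most $2^{O(m+1)}\cdot(\mathsf{size}(\varphi)+|\beta|)$ locations.*

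*Proof.* Take such a model $\mathcal I$ with $|U|$ minimal. We may assume that $|U|\ge2c$, where $c=c_\varphi$. Let $C$ be a core, and put $d(V)=k|h_V|-|V|$. By Lemma 2 and minimality,
$$d(V)<k\beta\le d(U)\qquad\text{whenever }C\subseteq V\subsetneq U.\tag{5}$$

Form the bipartite multigraph whose nodes are the locations and the cells, with one edge for each of the $k+1$ entries of each cell. Its number of edges minus its number of nodes is $d(U)$.

The degrees of the locations sum to $(k+1)|h|\le2(k+1)|U\setminus C|$. Thus some location outside $C$ lies in at most $2(k+1)$ cells. Removing it and applying (5) gives
$$d(U)<k\beta+2k(k+1).\tag{6}$$

*There are few paths.* A *leaf* is a location outside $C$ of degree one. Delete all leaves simultaneously to obtain a multigraph $G$, in which edges minus nodes is still $d(U)$.

Every node of $G$ outside $C$ has degree at least two. Otherwise there is an isolated location outside $C$, or a cell with at least $k$ leaves. Removing that location or those leaves from $U$ does not decrease $d$, contrary to (5).

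Call a node of $G$ *special* if it belongs to $C$ or has degree at least three. All other nodes have degree two, so
$$\sum_{z\text{ special}}(\deg z-2)=2d(U).$$
Since $\deg z\le3(\deg z-2)$ whenever $\deg z\ge3$, the degrees of the special nodes sum to at most $6(d(U)+c)$.

A component of $G$ without special nodes would be a cycle. If it had $j$ cells, it would have $kj$ locations, counting their leaves, and its removal would contradict (5). The other nodes therefore lie on at most $3(d(U)+c)$ paths between special nodes. By (6), both the number of special nodes and the number of these paths are $O(\mathsf{size}(\varphi)+|\beta|)$.

*The paths are short.* Consider a chain $\ell_0,c_1,\ell_1,\dots,c_t,\ell_t$ of distinct non-special nodes, where the $c_i$ are cells and consecutive nodes are adjacent. The cell $c_i$ contains $\ell_{i-1}$ and $\ell_i$ once each, and its other entries are leaves. Label it with the ordered pair of positions of these two locations.

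Suppose that $t\ge(m+2)\big((k+1)^{2(m+2)}+1\big)$. Then two disjoint blocks $c_{i+1},\dots,c_{i+m+2}$ and $c_{j+1},\dots,c_{j+m+2}$, with $i<j$, carry the same word of labels. For each $g\in[1,m+1]$, define $\mathcal I_g$ as follows. Delete the part of the chain strictly between $\ell_{i+g}$ and $\ell_{j+g}$, together with its leaves, and merge these two locations into a location $z_g$.

The location $z_g$ occupies the same positions in its two cells as $\ell_{i+g}$ did. Hence it is the address of at most one cell, and $\mathcal I_g$ is a structure. It has lost $j-i$ cells and $k(j-i)$ locations, so it still satisfies the load constraint.

The word on the shortened chain does not depend on $g$. The structures $\mathcal I_g$ are therefore isomorphic, by maps that fix $C$ and preserve positions along the chain. The locations $z_g$ occupy $m+1$ different positions. Given at most $m$ locations of $\mathcal I_1$, we can thus choose $g$ so that none of them is mapped to $z_g$.

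Apart from $z_g$, the locations of $\mathcal I_g$ are locations of $\mathcal I$. The two structures have the same cells over these locations, and those allocated in $\mathcal I_g$ are allocated in $\mathcal I$. Consequently, $\mathcal I_1$ $m$-embeds in $\mathcal I$ over $C$. By Lemma 2 it is a model of $\varphi$, contrary to minimality.

Each path therefore has $2^{O(m+1)}$ nodes. Since each cell has fewer than $k$ leaves, the bound follows. □

**Theorem 4.** *For $k\ge2$, the problem $\mathsf{Load}(k,1/k)$ is NEXPTIME-complete. The lower bound holds for denial formulae and $\beta=0$.*

*Proof.* Membership follows from Lemma 7 and the time bound in Proposition 1.

For hardness, we use the following NEXPTIME-hard problem [3, Theorem 6.1.2]. Given a finite set of tiles with horizontal and vertical compatibility relations, and a word of $n$ tiles, decide whether the $2^n\times2^n$ torus has a tiling whose first row begins with that word.

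Number the positions of the torus by $z\in[0,4^n-1]$, concatenating the binary expansions of the two coordinates. Write a position $z$ and a tile $\tau$ together as a string $b_1\dots b_r$ of fixed length over the two digits $1,2$. Put
$$\mathsf{code}(z,\tau)=2221\,b_1\,1\,b_2\,1\cdots b_r\,1,$$
a word of length $L=2r+4$. In a concatenation of codes, the factor $222$ occurs exactly at the beginnings of the codes.

A *walk* of length $t$ is a sequence of allocated locations $\ell_0,\dots,\ell_t$ with $\ell_j=h_{i_j}(\ell_{j-1})$ for $j\in[1,t]$. Its *label* is $i_1\dots i_t$. Consider the following conditions.

- (T1) Distinct slots have distinct targets. In particular, labels of walks are unique.
- (T2) The label of every walk of length $L+2$ contains $222$.
- (T3) If the label of a walk of length $2L$ begins with $222$, then it has the form $\mathsf{code}(z,\tau)\,\mathsf{code}(z+1\bmod4^n,\tau')$.
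- (T4) Suppose that two walks have labels $\mathsf{code}(z,\tau)$ and $\mathsf{code}(z',\tau')$. If $z=z'$, then $\tau=\tau'$. If $z'$ is the right or upper neighbour of $z$, then the tiles are compatible in that direction. If $z$ is one of the first $n$ positions of the first row, then $\tau$ is the prescribed tile.

These conditions form a denial formula of polynomial size. Indeed, each cell of a walk is described by one points-to test formula, each letter is tested by one equality, and binary equality and increment have boolean formulae of polynomial size.

Given a tiling, build a cycle of cells whose label lists the codes of all positions in order. Give every other slot its own free target. Every walk stays on the cycle, so this is a model, and its load is $1/k$.

Conversely, take a model with $k|h|\ge|U|$. By (T1), every location is the target of a slot. Following pointers backwards, we find a cycle, and hence an infinite walk. By (T2) and (T3), a suffix of its label is a concatenation of codes that runs through all positions. By (T4), these codes define a tiling. □

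### 5.4 Limit Loads

The *capacity* of $\varphi$ is the limit, as $N\to\infty$, of the supremum of the loads of its models with at least $N$ locations. The supremum of the empty set is taken to be $0$.

**Proposition 2.** *Let $k\ge2$. The capacities below $1/k$ of formulae in $\mathsf{BSR}^-(\mathsf{SL}^k)$ are exactly the numbers $j/(kj+1)$, for integers $j\ge0$. Every rational in $[1/k,1]$ is the capacity of such a formula.*

*Proof.* Suppose that $\varphi$ has capacity below $1/k$. The components of its models then have bounded size. Otherwise, restricting models to a core and a connected set of $L$ cells would give arbitrarily large models of load at least $L/(c_\varphi+kL+1)$, which tends to $1/k$.

Call a pair $(j,v)$ *frequent* if models of $\varphi$ contain arbitrarily many components with $j$ cells and $v$ locations. Restricting to these components and a core shows that the capacity is at least $j/v$. Components of the other kinds contain boundedly many locations in total. The capacity is therefore the largest ratio $j/v$ of a frequent pair, or $0$ if there is none. The inequalities $j/v<1/k$ and $v\le kj+1$ force $v=kj+1$.

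To obtain $j/(kj+1)$, assert (T1) and forbid connected sets of $j+1$ cells and directed cycles of length at most $j$. The models are the forests of $k$-ary trees with at most $j$ cells each, and a tree with $i$ cells has $ki+1$ locations.

Condition (T1) alone has capacity $1/k$. For rational $\alpha\in(1/k,1]$, the formula $\top^\circ$ of Lemma 3 has no model of load above $\alpha$, and the construction in that lemma gives arbitrarily large models of load $\alpha$. □

## 6 Conclusions and Future Work

For $k\ge2$, we have classified the finite satisfiability problem of $\mathsf{BSR}^-(\mathsf{SL}^k)$ under a lower bound on the load, for every fixed rational slope in $[0,1]$. Below $1/k$, polynomially many locations suffice. At $1/k$, a smallest witness consists of few paths, which may be exponentially long. Above $1/k$, the constraint can simulate a full memory, and the problem is undecidable even with a fixed margin of error.

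The margin in Theorem 2 is small, and we have not tried to optimise it. It would be interesting to know the best precision to which the capacity can be computed. We also leave open which real numbers above $1/k$ are capacities, and whether a single formula can have an uncomputable capacity.
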